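\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Real-Time Remote Estimation without Ideal Error Detection: Stability Limits in Energy and Feedback Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability results for remote estimation with hybrid automatic repeat request (HARQ) usually assume that a packet carries an exact state estimate and that every decoding error is detected. This paper removes both assumptions. A linear Gaussian process with spectral radius $\rho>1$ and topological entropy $H$ is estimated over a Gaussian Markov fading channel whose gains are positive and known at both ends. The link has an average energy constraint, shared randomness and $F>0$ nats of noiseless feedback per slot. We prove that the mean squared error (MSE) can be kept bounded whenever the capacity exceeds $H+(\ln\rho^2-F)^+$, and that no smaller margin depending only on $\rho$ and $F$ is sufficient. Hence one feedback bit per slot attains the perfect-feedback stability limit for every process with $\rho^2\le2$, in any dimension, and the constant $2$ is optimal. In the wideband regime, we obtain the minimum stabilizing energy in closed form under a condition on the spectrum. The condition holds if the unstable eigenvalues have a common modulus, or if there are two of them and $F$ is small. For all other spectra, the minimum energy is determined within a factor of two.
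\end{abstract}

\section{Introduction}
In wireless networked control, a receiver often has to track an unstable process in real time. The most basic question about such a system is whether its long-term estimation MSE can be bounded. The answer depends on the process, on the forward channel, and on how much the receiver can report back to the sensor.

Huang \emph{et al.}~\cite{huang} brought HARQ into this problem. They gave sufficient stability conditions for static and Markov channels with one acknowledgment (ACK/NACK) bit per slot. Later work found an exact condition for Markov packet losses without combining~\cite{liu}, optimized the HARQ parameters~\cite{nadeem}, and treated closed-loop control~\cite{soleymani}. These are packet-level models: a delivered packet conveys a real vector exactly, and the receiver always knows whether its decision is correct. Neither assumption is harmless for an unstable process. A finite packet can only refine the previous description of the state, so the effect of an undetected error grows exponentially until the error is found.

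Without these assumptions, the problem is best understood under \emph{perfect} feedback, where the sensor sees the real-valued channel outputs. A scalar Gaussian channel then suffices if its capacity exceeds the topological entropy $H$~\cite{sahai1,han}. Gaussian networks and parallel channels are studied in~\cite{zaidi,jin}. For general channels, Sahai and Mitter~\cite{sahai1,sahai2} related stability to anytime reliability, and Sahai~\cite{sahaiw} gave a wideband anytime code that uses no feedback. A controller can create a feedback link by signaling through the plant~\cite{sahai1}, but an estimator cannot.

For finite feedback rates, the closest results concern block codes. Forney~\cite{forney} derived achievable error exponents for ACK/NACK feedback. Mirghaderi, Goldsmith and Weissman~\cite{mgw} showed that the Gaussian error exponent is infinite when the feedback rate is at least the data rate. Below that rate it is finite, and their bounds do not meet. In any case, block exponents need not govern streaming when feedback is present~\cite{sahaif}. To our knowledge, no exact stability threshold has been published for a Gaussian link with a feedback rate between $0$ and $H$.

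We therefore ask how much a remote estimator loses by having only the feedback budget of HARQ. Our model has positive channel gains known at both ends, an average energy constraint and shared randomness. The contributions are the following.
\begin{itemize}
\item We construct a layered HARQ protocol that is stable whenever the capacity exceeds $H+(\ln\rho^2(\A)-F)^+$, where $F$ is the feedback rate. This holds for every packet length. If $\rho^2(\A)\le2$, one bit per slot gives the same stability threshold as perfect feedback, however large $H$ is.
\item We prove a necessary condition that applies to every coding and feedback strategy. It shows that the margin $(\ln\rho^2(\A)-F)^+$ and the constant $2$ cannot be improved.
\item For wideband channels, we find the exact minimum energy when a polygon built from the spectrum has one edge. For a single unstable mode, it ranges from $H$ to $\frac{3+\sqrt5}{2}H$ as $F$ decreases to zero. With several edges, our bounds differ by at most a factor of two, and we do not close this gap in general.
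\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:harq} describes the protocol. Sections~\ref{sec:finite} and~\ref{sec:wide} treat finite packet lengths and the wideband regime. Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:con} concludes.

\emph{Notations:} Rates are in nats per slot, $(x)^+=\max\{x,0\}$, and $\rho(\cdot)$ is the spectral radius. $\mathbb H$ and $\mathbb I$ denote entropy and mutual information. $\E[X;\mathcal A]$ is the expectation of $X$ restricted to the event $\mathcal A$.

\section{System Model}\label{sec:model}
\subsection{Dynamic Process Modeling}
The process and its measurements are
\begin{equation}
\x_{k+1}=\A\x_k+\mathbf w_k,\qquad \mathbf y_k=\mathbf C\x_k+\mathbf v_k,
\end{equation}
where $\x_k\in\mathbb R^n$ and $\rho(\A)>1$. The vectors $\x_0,\mathbf w_k,\mathbf v_k$ are independent zero-mean Gaussian, and the noise covariances $\mathbf Q_w,\mathbf Q_v$ are positive definite.

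Let $e^{a_1}>\dots>e^{a_J}>1$ be the distinct moduli of the unstable eigenvalues. Let $n_j$ be the number of eigenvalues of modulus $e^{a_j}$, counted with multiplicity. Put
\begin{equation}
H_j\triangleq\sum_{i\le j}n_ia_i,\qquad H\triangleq H_J,\qquad H_0\triangleq0,\qquad a_{J+1}\triangleq0.
\end{equation}
A change of coordinates does not affect boundedness of the MSE. We thus take $\A=\mathrm{diag}\{\A_1,\dots,\A_{J+1}\}$, where $\A_j$ has the eigenvalues of modulus $e^{a_j}$ for $j\le J$, and the possibly empty block $\A_{J+1}$ has the remaining ones. The corresponding parts of the state are called \emph{subsystems}.

\subsection{State Estimation at the Smart Sensor}
\begin{assumption}\normalfont
The pair $(\A,\mathbf C)$ is detectable.
\end{assumption}
The sensor can therefore compute a Kalman estimate $\hat{\x}^s_k$ with bounded error covariance.

\subsection{Wireless Channel}
A slot contains $L$ complex symbols, written as $2L$ real ones. The receiver observes
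\begin{equation}
\mathbf r_k=\sqrt{h_k}\,\mathbf s_k+\z_k,
\end{equation}
where the $\z_k$ are independent standard Gaussian vectors. The gain $h_k$ is an irreducible Markov chain on $\{u_1,\dots,u_B\}\subset(0,\infty)$ with stationary law $\pi$, known causally at both ends. The static channel is the case $B=1$. The gains, the channel noise and the process are independent. The input must satisfy
\begin{equation}\label{eq:energy}
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\tfrac12\E\|\mathbf s_k\|^2\le\mathcal E .
\end{equation}
The capacity and the normalized energy are
\begin{equation}\label{eq:cap}
\mathcal C\triangleq\max_{e_i\ge0:\ \sum_i\pi_ie_i\le\mathcal E}\ \sum_i\pi_iL\ln\Big(1+\frac{u_ie_i}{L}\Big),\qquad P\triangleq\mathcal E\max_iu_i .
\end{equation}
We have $\mathcal C\le P$, and $\mathcal C\to P$ as $L\to\infty$.

\subsection{Feedback and State Estimation at the Receiver}
At the end of every $\tau$th slot, the receiver returns one of $M\ge2$ symbols without error. The feedback rate is $F\triangleq(\ln M)/\tau$. The ACK/NACK link of~\cite{huang} has $M=2$ and $\tau=1$.

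Both ends share a random seed $\Theta$, independent of everything else. The input $\mathbf s_k$ is any function of $\Theta$, the measurements and gains up to slot $k$, and the earlier feedback. The feedback after slot $k$ and the estimate $\hat{\x}_{k+1}$ are any functions of $\Theta$ and the outputs and gains up to slot $k$. In particular, the receiver is never told whether it has decoded correctly.

\subsection{Performance Metric}
As in~\cite{huang}, we use the long-term average MSE. The system is \emph{stabilizable} if some scheme satisfies \eqref{eq:energy} and
\begin{equation}\label{eq:mse}
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E\|\x_k-\hat{\x}_k\|^2<\infty .
\end{equation}

\section{Layered HARQ: Protocol and Analysis}\label{sec:harq}
\subsection{Transmission Policy}
Split the subsystems $1,\dots,J$ into $G$ groups of consecutive indices, called \emph{layers}. Layer $g$ has rate $R_g$, the sum of its values $n_ja_j$, and exponent $\alpha_g$, its largest $a_j$.

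Once per frame, the sensor quantizes its estimate into one digit per layer. The codeword of layer $g$ depends on all past and present digits of layers $1,\dots,g$. Each packet thus carries fresh data together with redundancy for old data. The receiver returns check bits for its tentative decision, and the sensor sends an alarm if they are wrong. The receiver also returns a NACK when the posterior risk of an old error is too large. A NACK triggers a retransmission at higher power.

\subsection{Reliability of the Layers}
Give layer $g$ a fraction $\theta_g\ge0$ of the slots, energy $e_{g,i}\ge0$ per slot in channel state $i$, and check bits at rate $F_g\ge0$, subject to
\begin{equation}\label{eq:budget}
\sum_g\theta_g\le1,\qquad\sum_{g,i}\theta_g\pi_ie_{g,i}\le\mathcal E,\qquad\sum_gF_g\le F .
\end{equation}
With $p_{g,i}\triangleq u_ie_{g,i}/L$, define
\begin{equation}
I_g(\beta)\triangleq\theta_gL\sum_i\pi_i\Big[\ln(1+\beta p_{g,i})+\frac{\beta(1-\beta)p_{g,i}}{1+\beta p_{g,i}}\Big].
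\end{equation}

\begin{proposition}\label{prop}\normalfont
The system is stabilizable if there are $0<\beta_1\le\dots\le\beta_G\le1$ such that, for every $g$,
\begin{equation}\label{eq:prop}
\sum_{l\ge g}\big(I_l(1)-R_l\big)>0
\quad\text{and}\quad
\sum_{l\ge g}\frac{I_l(\beta_l)+F_l-R_l}{\beta_l}>2\alpha_g .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
The first condition makes alarms rare, and the second makes NACKs rare. The ingredients are known separately: tree codes~\cite{sahai1,sahaiw}, zooming quantizers~\cite{nair}, a likelihood-based NACK rule~\cite{forney}, and compressed decision feedback with boosted retransmission~\cite{mgw}. The analysis nests Gallager's fractional-moment bound~\cite{gallager}, as in hierarchical random energy models~\cite{derrida}.
\end{remark}

\section{Stability Conditions: Finite Packet Length}\label{sec:finite}
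\subsection{A Sufficient Condition}
Let $\nu$ be the least $j\le J$ with $H_j\ge F$, and let $\nu=J+1$ if $F>H$. The feedback rate exceeds the combined entropy of the subsystems faster than $\nu$.

\begin{theorem}\label{thm:suff}\normalfont
For every $L$, the system is stabilizable if
\begin{equation}\label{eq:suff}
\mathcal C>H+(2a_\nu-F)^+ ,
\end{equation}
and hence if $\mathcal C>H+(\ln\rho^2(\A)-F)^+$. It is not stabilizable if $\mathcal C<H$, even with perfect feedback.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
If $\rho^2(\A)\le e^F$, the threshold is exactly $\mathcal C=H$. Returning the decoded data would take a feedback rate of $H$, which grows with the dimension. By Theorem~\ref{thm:suff}, it is enough that wrong decisions are exposed as quickly as their squared error grows.
\end{remark}

\subsection{A Necessary Condition}
\begin{theorem}\label{thm:nec}\normalfont
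For every $L$, if the system is stabilizable, then for all $\beta\in(0,1)$,
\begin{equation}\label{eq:nec}
P\ge\min_{1\le j\le J+1}\left\{\frac{(H_{j-1}-F)^+}{\beta^2}+\frac{a_j}{1-\beta}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
The proof uses a fictitious observer. It sees the actual feedback, and the signal attenuated by $\beta$ in the actual noise. Let $j$ be the fastest subsystem that it cannot decode. The first term in \eqref{eq:nec} is the energy needed for the subsystems that it does decode. A sample from its posterior gives a false trajectory of subsystem $j$. The second term is the energy needed for the real receiver to rule that trajectory out.

Attenuated test channels appear in~\cite{sahaiw}, and data are embedded in the process noise in~\cite{sahai1}. Comparing two codewords around a common center is the idea of the Elias bound~\cite{sgb}.
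\end{remark}

\section{Stability Conditions: Wideband Channel}\label{sec:wide}
\subsection{The Minimum Energy}
Let $P^\star$ be the infimum of the values $P$ for which the system is stabilizable for some $L$. If $F>H$, Theorem~\ref{thm:suff} gives $P^\star=H$. For $F\le H$, consider the points
\begin{equation}\label{eq:points}
\big((H_{j-1}-F)^+,\,a_j\big),\qquad j=\nu,\dots,J+1 .
\end{equation}
The lower boundary of their convex hull is a polygon from $(0,a_\nu)$ to $(H-F,0)$. Let its edges, from left to right, have widths $r_g$ and drops $\delta_g$. If $F=H_\nu$, the first edge is vertical. There is only one edge exactly when
\begin{equation}\label{eq:edge}
\frac{a_j}{a_\nu}\ge\frac{H-H_{j-1}}{H-F}\qquad\text{for all }\nu<j\le J .
\end{equation}
Finally, let $\phi(r,\delta)\triangleq\frac14\big(\sqrt r+\sqrt{r+4\delta}\big)^2$, which solves $\phi-\sqrt{\phi r}=\delta$.

\begin{theorem}\label{thm:wide}\normalfont
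Let $0<F\le H$ and $\overline P\triangleq\max\{H,\sum_g\phi(r_g,\delta_g)\}$.

(i) For every process, $\overline P/2\le P^\star\le\overline P$.

(ii) If \eqref{eq:edge} holds, then
\begin{equation}\label{eq:exact}
P^\star=\max\Big\{H,\ \tfrac14\big(\sqrt{H-F}+\sqrt{H-F+4a_\nu}\big)^2\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
Condition \eqref{eq:edge} is void if $J=1$, and more generally if $\nu=J$. It also holds if the $n_j$ are equal, the ratios $a_{j+1}/a_j$ are nonincreasing and $F\le n_Ja_J$. Indeed, then $\nu=1$ and $(H-H_{j-1})/a_j\le(H-n_Ja_J)/a_1$ for $j\ge2$. This covers every process with two unstable eigenvalues when $F$ is small.
\end{remark}

\subsection{The Minimum Energy: A Special Case}
Suppose that all unstable eigenvalues have modulus $e^a$, and let $P>H$. By \eqref{eq:exact}, the critical feedback rate is
\begin{equation}
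F^\star=H-\frac{(P-a)^2}{P}.
\end{equation}
The system is stabilizable for large $L$ if $F>F^\star$, and for no $L$ if $F<F^\star$. For a single unstable mode, $P^\star\to\frac{3+\sqrt5}{2}H$ as $F\to0$. Many modes give the following result.

\begin{corollary}\normalfont
Fix $\rho>1$, $F>0$ and the gain process. For every $\gamma<\ln\rho^2-F$, there are a process with $\rho(\A)=\rho$ and values of $L$ and $\mathcal E$ such that $\mathcal C>H+\gamma$ but the system is not stabilizable. Consequently, $\mathcal C>H$ is sufficient for all processes of spectral radius $\rho$ and all $L,\mathcal E$ if and only if $\rho^2\le e^F$.
\end{corollary}
\begin{proof}
Take $\A=\rho\mathbf I_n$ and $\mathbf C=\mathbf I_n$. Since $\phi(r,\delta)-r\to2\delta$ as $r\to\infty$, \eqref{eq:exact} gives $P^\star>H+\gamma>0$ for large $n$. Choose $P\in(H+\gamma,P^\star)$ and then $L$ large. The last claim follows from this and Theorem~\ref{thm:suff}.
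\end{proof}

\section{Numerical Results}\label{sec:num}
We evaluate the formulas for the matrix $\A=\left[\begin{smallmatrix}2.4&0.2\\0.2&0.8\end{smallmatrix}\right]$ used in~\cite{huang}. Its unstable eigenvalue is $2.425$, so $H=0.886$. Table~\ref{tab} lists the wideband thresholds.

\begin{table}[h]
\centering
\caption{Minimum normalized energy for different feedback budgets.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
Feedback bits per slot & $2$ & $1$ & $1/2$ & $\to0$\\\hline
$P^\star$ & $0.886$ & $1.406$ & $1.897$ & $2.319$\\\hline
Loss against perfect feedback (dB) & $0$ & $2.0$ & $3.3$ & $4.2$\\\hline
\end{tabular}
\end{table}

The wideband value is accurate at moderate packet lengths. Take a static channel, $L=100$ and one feedback bit per slot. Theorem~\ref{thm:nec} requires $P\ge1.405$, while Proposition~\ref{prop} with $\beta_1=0.37$ shows that $P=1.412$ suffices.

For an example in which \eqref{eq:edge} fails, take one mode with $a_1=1$ and ten modes with $a_2=0.1$, and let $F\to0$. The polygon has two edges, and Theorems~\ref{thm:nec} and~\ref{thm:wide} give $2.74\le P^\star\le3.67$.

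\section{Conclusions}\label{sec:con}
We have studied the stability of remote estimation when quantization and error detection use the resources of the link. In the model considered, one feedback bit per slot attains the Shannon limit for all processes of spectral radius $\rho$ exactly when $\rho^2\le2$. Under \eqref{eq:edge}, the wideband tradeoff between energy and feedback rate is given by \eqref{eq:exact}. Whether $P^\star=\overline P$ for every spectrum remains open. The protocol uses long frames and exhaustive decoding, so its MSE and complexity are not optimized.

\section*{Appendix A: Proof of Proposition~\ref{prop}}
The inequalities \eqref{eq:prop} are strict, so we may assume that those in \eqref{eq:budget} are strict too. Fix $\epsilon\in(0,1)$ such that, for every $g$,
\begin{align}
\sum_{l\ge g}\big(I_l(1)-R_l-2\epsilon\big)&\ge\epsilon,\label{eq:m1}\\
\sum_{l\ge g}\frac{I_l(\beta_l)+F_l-R_l-3\epsilon}{\beta_l}&\ge(1+\epsilon)(2\alpha_g+\epsilon)+2\epsilon.\label{eq:m2}
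\end{align}
Frame $t\ge1$ consists of slots $tN,\dots,tN+N-1$, where $N$ is a large multiple of $\tau$. All codebooks, labels and masks below are drawn independently from $\Theta$.

\emph{Step 1. Quantization.}
Fix a subsystem $j\le J+1$ and use the maximum norm. Put $\bm\Phi=\A_j^N$, $\mu=\max\{1,\|\bm\Phi\|\}$ and $\Lambda=e^{N(a_j+\epsilon/(2n))}$. For large $N$, $\Lambda\ge4\mu$. Let $\bm\xi_t$ be part $j$ of $\hat{\x}^s_{tN}$ for $t\ge1$, and let $\bm\xi_0=0$. The vectors $\bm\eta_t=\bm\xi_t-\bm\Phi\bm\xi_{t-1}$ are Gaussian with bounded covariance.

Start from the center $\mathbf c_0=0$ and the scale $\ell_0=1$. Divide the cube of radius $\Lambda\ell_{t-1}$ around $\bm\Phi\mathbf c_{t-1}$ into $\lceil2\Lambda\rceil$ equal parts per coordinate.
\begin{itemize}
\item If the cube contains $\bm\xi_t$, the digit names its cell. Then $\mathbf c_t$ is the center of that cell and $\ell_t=\max\{1,\ell_{t-1}/2\}$.
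\item Otherwise the digit is an overflow symbol, $\mathbf c_t=\bm\Phi\mathbf c_{t-1}$ and $\ell_t=\Lambda\ell_{t-1}$.
\end{itemize}
Choose $q$ with $2^{q-1}\ge4\mu$. Put $e_t=\|\bm\xi_t-\mathbf c_t\|$ and $\psi_t=\ell_t+e_t^q/(2\ell_t^{q-1})$. Without overflow, $e_t\le\ell_t$, so $\psi_t\le\frac34\ell_{t-1}+\frac32$. With overflow, $\ell_t<e_t\le\mu e_{t-1}+\|\bm\eta_t\|$, so
\[
\psi_t\le\frac32\cdot\frac{2^{q-1}(\mu^qe_{t-1}^q+\|\bm\eta_t\|^q)}{(\Lambda\ell_{t-1})^{q-1}}\le\frac34\psi_{t-1}+\|\bm\eta_t\|^q .
\]
Hence $\E\psi_t^2$ is bounded, and so are $\E\ell_t^2$ and $\E e_t^2$. If a digit string of length $t$ is correct except possibly in its last $d$ places, the center computed from it is within distance
\begin{equation}\label{eq:sens}
2\sum_{i=1}^d\mu^{d-i}\Lambda^i\ell_{t-d}\le3\Lambda^d\ell_{t-d}
\end{equation}
of $\mathbf c_t$.

Merge the digits within each layer, placing subsystem $J+1$ in layer $G$. For large $N$, layer $g$ has alphabet size $D_g\le e^{N(R_g+\epsilon)}$. Add an independent uniform mask to each digit modulo $D_g$. The masked digits are independent, uniform and independent of the process. A \emph{path} is an array of masked digits for all layers and frames $1,\dots,t$. The true path is $W_t$.

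For paths $\omega,\omega'$, let $t-d_g+1$ be the first frame in which they differ in one of the layers $1,\dots,g$. Put $d_g=0$ if there is no such frame. These \emph{depths} satisfy $d_1\le\dots\le d_G$. Define
\[
\Delta(\omega,\omega')=\max_g\,e^{N(2\alpha_g+\epsilon)d_g}.
\]
Then $\Delta(\omega,\omega'')\le\max\{\Delta(\omega,\omega'),\Delta(\omega',\omega'')\}$. Extending two paths by $i$ frames multiplies $\Delta$ by at most $e^{\bar\alpha Ni}$, where $\bar\alpha=2\alpha_1+\epsilon$.

We will construct decisions $\tilde W_t$, available after frame $t+2$, with
\begin{equation}\label{eq:goal}
\sup_t\E\,\Delta(W_t,\tilde W_t)<\infty .
\end{equation}
The channel code uses only the masked digits, so the depths of its errors are independent of the scales $\ell_t$. By \eqref{eq:sens} and \eqref{eq:goal}, the receiver obtains $\x_{tN}$ with bounded MSE. Prediction over a bounded number of slots then gives \eqref{eq:mse}.

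\emph{Step 2. The channel code.}
Let $\theta_0=(1-\sum_g\theta_g)/2$ and $\kappa=4GF/\beta_1$. Each frame has $\lfloor\theta_gN\rfloor$ consecutive slots for layer $g$, one alarm slot and $\lfloor\theta_0N\rfloor$ retransmission slots.

For each $t$ and $g$, every possible history of layers $1,\dots,g$ over frames $1,\dots,t$ is assigned a standard Gaussian codeword and a uniform label in $\{1,\dots,\lceil e^{NF_g}\rceil\}$. The sensor sends the codeword of the true history, scaled by $\sqrt{e_{g,i}/L}$ in channel state $i$.

After frame $t$, the receiver computes the maximum likelihood path $\hat W_t$ from the layer slots alone. It returns the $G$ labels of $\hat W_t$ during frame $t+1$. If any differs from the true label, the sensor sends an alarm in frame $t+2$. The alarm is one real symbol with received amplitude $\sqrt{\kappa N}$. Otherwise the alarm slot is silent.

Let $\mathcal Y_t$ consist of the layer and alarm outputs, gains, layer codebooks and labels up to frame $t$. Let $\check W_t$ attain
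\[
V_t=\min_\omega\E\big[\Delta(W_t,\omega)^{1+\epsilon}\mid\mathcal Y_t\big].
\]
Together with the labels, the receiver returns a NACK if $V_t>e^{\kappa N}$, and an ACK otherwise. This fits the feedback link, since $2\prod_g\lceil e^{NF_g}\rceil\le e^{NF}$ for large $N$. After a NACK, the retransmission slots of frame $t+2$ carry a fresh Gaussian codeword indexed by $W_t$, scaled to a fixed received signal-to-noise ratio $p_0$. Retransmissions have no effect on $\mathcal Y_t$.

\emph{Step 3. Alarms and NACKs are rare.}
Call a sequence of events \emph{rare} if the upper limit of the time average of their probabilities tends to $0$ as $N\to\infty$. We use the following fact. For numbers $\chi_i\ge0$,
\begin{equation}\label{eq:cover}
\#\Big\{t\le T:\ \sum_{i=t-d+1}^t\chi_i>\epsilon Nd\ \text{ for some }d\le t\Big\}\le\frac1{\epsilon N}\sum_{i\le T}\chi_i .
\end{equation}
To see this, take the largest such $t$, remove its interval and repeat. The removed intervals are disjoint and cover the set.

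Let $\mathcal T$ be generated by the true path, its layer codewords and labels, the gains and the noise. Let $\lambda_{i,g}(\omega)$ be the likelihood ratio of $\omega$ to the true path in the layer-$g$ slots of frame $i$. If the two histories differ, Gaussian integration gives $\E[\lambda_{i,g}^\beta\mid\mathcal T]=e^{-S_{i,g}(\beta)}$, where
\[
S_{i,g}(\beta)=\frac12\sum\Big[\ln(1+\beta p)+\frac{\beta r^2}{1+\beta p}-\beta z^2\Big].
\]
The sum runs over the real symbols of these slots, with signal-to-noise ratio $p$, output $r$ and noise $z$. By the law of large numbers for the gain chain and the Gaussian terms, $S_{i,g}(\beta)/N\to I_g(\beta)$ in mean, uniformly in $i$.

Let $\mathcal A_t\in\mathcal T$ be the event that
\[
\sum_{i=t-d+1}^tS_{i,g}(\beta)\ge N(I_g(\beta)-\epsilon)d
\]
for all $d\le t$, all $g$ and $\beta\in\{1,\beta_g\}$. Its complement is rare, by \eqref{eq:cover} with $\chi_i=|S_{i,g}(\beta)-NI_g(\beta)|$.

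For a path with depths $\mathbf d=(d_1,\dots,d_G)$ relative to $W_t$, there are at most $D_g^{d_g}$ choices of the layer-$g$ digits. Also, with $d_0=0$, any numbers $\gamma_g$ satisfy
\begin{equation}\label{eq:abel}
\sum_g\gamma_gd_g=\sum_g(d_g-d_{g-1})\sum_{l\ge g}\gamma_l .
\end{equation}
Markov's inequality, \eqref{eq:m1} and \eqref{eq:abel} give
\[
\Prob[\hat W_t\ne W_t,\mathcal A_t]\le\sum_{\mathbf d\ne0}e^{-N\sum_g(I_g(1)-R_g-2\epsilon)d_g}\le\sum_{\mathbf d\ne0}e^{-\epsilon Nd_G}\to0 .
\]
Thus tentative errors, and hence alarms, are rare.

For the NACKs, we start from
\begin{equation}\label{eq:V}
V_t\le\sum_\omega\Delta(\omega,W_t)^{1+\epsilon}\,\frac{\Prob[\omega\mid\mathcal Y_t]}{\Prob[W_t\mid\mathcal Y_t]} .
\end{equation}
The returned labels are functions of $\mathcal Y_t$, so the posterior ratio is the product of the layer and alarm likelihood ratios.

Let $m_{i,g}(\omega)$ indicate that $\omega$ and $W_t$ have different labels in frame $i$ and layer $g$. Let $\zeta_i$ be the noise on the alarm symbol that answers frame $i$. The likelihood ratio of this symbol equals $1$ if $i\le t-d_G$, and it never exceeds $e^{\zeta_i^2/2}$. If $\hat W_i=W_i$ and some $m_{i,g}=1$, it equals $e^{\sqrt{\kappa N}\zeta_i-\kappa N/2}\le e^{\zeta_i^2-\kappa N/4}$. In every case it is at most
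\[
e^{\chi_i}\prod_ge^{-\kappa Nm_{i,g}/(4G)},\qquad\chi_i=\zeta_i^2+\tfrac{\kappa N}4\mathbf 1\{\hat W_i\ne W_i\}.
\]
The alarms for $i=t-1,t$ have not yet been observed. Inserting the same expression for them costs a factor of at most $e^{\kappa N/2}$.

Apply \eqref{eq:cover} to these $\chi_i$. Outside rare events, \eqref{eq:V} gives $V_t\le e^{\kappa N/2}\Sigma_t$, where
\[
\Sigma_t=\sum_{\mathbf d}\Delta_{\mathbf d}^{1+\epsilon}e^{\epsilon Nd_G}Z_{\mathbf d},\qquad
Z_{\mathbf d}=\sum_{\omega}\prod_gX_g(\omega),\qquad
X_g=\prod_{i=t-d_g+1}^t\lambda_{i,g}\,e^{-\kappa Nm_{i,g}/(4G)} .
\]
Here $\omega$ ranges over the paths with depths $\mathbf d$, and $\Delta_{\mathbf d}$ is their common value of $\Delta$. By the choice of $\kappa$,
\[
\E[X_g^{\beta_g}\mid\mathcal T]\le\bar X_g\triangleq\prod_{i=t-d_g+1}^t2e^{-S_{i,g}(\beta_g)-NF_g}.
\]
Write $Z_{\mathbf d}=Z^{(1)}$ as a nested sum: $Z^{(g)}=\sum X_gZ^{(g+1)}$ runs over the layer-$g$ digits, and $Z^{(G+1)}=1$. Given $\mathcal T$, the factors $X_g$ and $Z^{(g+1)}$ are independent. Subadditivity of $x^{\beta_g}$ and Jensen's inequality give, with $\beta_{G+1}=1$,
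\[
\E[(Z^{(g)})^{\beta_g}\mid\mathcal T]\le\sum\bar X_g\,\E[(Z^{(g+1)})^{\beta_{g+1}}\mid\mathcal T]^{\beta_g/\beta_{g+1}} .
\]
Iterate this bound, and use \eqref{eq:m2}, \eqref{eq:abel} and $\alpha_1>\dots>\alpha_G$. On $\mathcal A_t$, for large $N$,
\[
\E[Z_{\mathbf d}^{\beta_1}\mid\mathcal T]^{1/\beta_1}\le\prod_g\big(D_g^{d_g}\bar X_g\big)^{1/\beta_g}\le\Delta_{\mathbf d}^{-1-\epsilon}e^{-2\epsilon Nd_G}.
\]
Therefore $\E[\Sigma_t^{\beta_1};\mathcal A_t]\le\sum_{\mathbf d}e^{-\beta_1\epsilon Nd_G}\le2$. By Markov's inequality, the events $\Sigma_t>e^{\kappa N/2}$ are rare, and so are the NACKs.

An alarm or a retransmission has expected energy $O(N)$, provided that $p_0$ does not depend on $N$. Hence \eqref{eq:energy} holds for large $N$.

\emph{Step 4. The final decision.}
Let $t-i$ be the last acknowledged frame up to $t$, counting frame $0$ as acknowledged. If $i=0$, put $\tilde W_t=\check W_t$. This case contributes at most $e^{\kappa N}$ to \eqref{eq:goal}.

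If $i\ge1$, put $K_1=(\bar\alpha+1)/\epsilon$. List the paths whose prefix $\omega$ of length $t-i$ satisfies $\Delta(\omega,\check W_{t-i})\le e^{K_1Ni}$. Let $\tilde W_t$ be the maximum likelihood path in the list, based on the $i$ retransmissions.

Suppose that $W_t$ is not listed. Then $\Delta_0\triangleq\Delta(W_{t-i},\check W_{t-i})>e^{K_1Ni}$, and
\[
\Delta(W_t,\tilde W_t)\le e^{\bar\alpha Ni}\Delta_0\le e^{-Ni}\Delta_0^{1+\epsilon}.
\]
Since $V_{t-i}\le e^{\kappa N}$, this case contributes at most $\sum_ie^{-Ni+\kappa N}$.

Suppose that $W_t$ is listed. Then $\Delta(W_t,\tilde W_t)\le e^{(K_1+\bar\alpha)Ni}$. The depth $d=d_G$ of the error is thus at most $K_2i$, where $K_2=(K_1+\bar\alpha)/\epsilon$. An error of depth $d\ge1$ requires one of at most $e^{N(H+G\epsilon)d}$ paths to be at least as likely as $W_t$ over the last $i'$ retransmissions, for some $i'\in[d/K_2,d]$.

For the analysis, define retransmission outputs for all frames, whether or not they are sent. The Bhattacharyya bound for one such comparison is $(1+p_0/2)^{-L\lfloor\theta_0N\rfloor i'}$. This is at most $e^{-K_3Ni'}$, where $K_3$ can be made arbitrarily large by the choice of $p_0$, independently of $N$. The contribution to \eqref{eq:goal} is at most
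\[
\sum_{d\ge0}(d+1)\,e^{N(H+G\epsilon+\bar\alpha-K_3/K_2)d},
\]
which is finite for large $K_3$. This proves \eqref{eq:goal}. \hfill$\square$

\section*{Appendix B: Proof of Theorem~\ref{thm:suff}}
Apply Proposition~\ref{prop} with the allocation that attains \eqref{eq:cap}.
\begin{itemize}
\item If $\nu=1$, use one layer with $\theta_1=1$, $F_1=F$ and $\beta_1=1$. Then \eqref{eq:prop} is \eqref{eq:suff}.
\item If $\nu=J+1$, do the same with a small $\beta_1$. The second condition holds because $F>H$.
\item Otherwise, let layer $1$ contain the subsystems $j<\nu$, with $\theta_1=0$ and $F_1=H_{\nu-1}+\epsilon$. Give layer $2$ all slots, the remaining feedback and $\beta_2=1$. Then \eqref{eq:prop} holds if first $\epsilon$ and then $\beta_1$ are small.
\end{itemize}

The necessity of $\mathcal C\ge H$ is the usual entropy argument. The unstable part of $\x_K$ has differential entropy at least $KH-O(1)$. By \eqref{eq:mse}, its MSE is $O(K)$, so its entropy given the receiver's data is at most $O(\ln K)$. With any feedback, slot $k$ conveys at most $\E\,L\ln(1+h_k\E[\|\mathbf s_k\|^2\mid h_k]/(2L))$ nats. By concavity and \eqref{eq:energy}, $K$ slots convey at most $K\mathcal C+o(K)$ nats. \hfill$\square$

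\section*{Appendix C: Proof of Theorem~\ref{thm:nec}}
Fix a stabilizing scheme, $\beta\in(0,1)$ and $0<\epsilon<\min\{a_J,1/2\}$. Put $p=\lceil1/\epsilon\rceil$ and $\sg_k=\sqrt{h_k}\,\mathbf s_k$. Let $\bar D$ bound all the averages in \eqref{eq:mse}. We divide time into \emph{blocks} of $b$ slots, and all limits are taken as $b\to\infty$ through multiples of $\tau$.

For a random variable $X$ with finite alphabet $\mathcal X$, let $\iota(X\mid\mathcal F)$ be minus the logarithm of the conditional probability of its realized value. It obeys the chain rule. If $\mathcal F\subset\mathcal F'$, then $\E e^{\iota(X|\mathcal F')-\iota(X|\mathcal F)}\le1$, and also $\E e^{\iota(X|\mathcal F)}\le|\mathcal X|$. Hence
\begin{equation}\label{eq:iota}
\E\big(\iota(X|\mathcal F')-\iota(X|\mathcal F)\big)^+\le1,\qquad\E\big(\iota(X|\mathcal F)-\ln|\mathcal X|\big)^+\le1 .
\end{equation}

\emph{Step 1. Digits and the fictitious observer.}
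Let $m_j=\lfloor e^{b(a_j-\epsilon)}\rfloor$ for $j\le J$. All eigenvalues of $\A_j$ have modulus $e^{a_j}$, so
\begin{equation}\label{eq:small}
m_j\|\A_j^{-b}\|\to0 .
\end{equation}
For each block $i$, draw $U_i^j$ uniformly from $\{0,\dots,m_j-1\}^{n_j}$, independently of everything else. Write $U_i=(U_i^1,\dots,U_i^J)$. Obtain $\tilde{\mathbf w}_{ib}$ by subtracting $\A_j^{1-b}U_i^j$ from part $j$ of $\mathbf w_{ib}$, for each $j\le J$. At all other times put $\tilde{\mathbf w}_k=\mathbf w_k$. Part $j$ of the state then satisfies
\begin{equation}\label{eq:digit}
\x^j_{(i+1)b}=\A_j^b\x^j_{ib}+U_i^j+(\text{a function of }\tilde{\mathbf w}).
\end{equation}
By \eqref{eq:small}, the subtracted vectors tend to zero uniformly. As $\mathbf Q_w$ is positive definite, $\mathbb I(U_i;\tilde{\mathbf w}_{ib})\le1$ for large $b$.

Let $\mathcal S$ be generated by $\x_0$, $\Theta$ and the entire sequences $\tilde{\mathbf w},\mathbf v,h$. The signal $\sg_k$ is a function of $\mathcal S$, the digits up to the current block and the earlier feedback.

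Realize the noise as $\z_k=\mathbf B_{k+1}-\mathbf B_k$ for a standard Brownian motion $\mathbf B$, independent of $\mathcal S$ and the digits. Put $\sg_t=\sg_{\lfloor t\rfloor}$ and
\[
d\mathbf Y_t=\beta\sg_t\,dt+d\mathbf B_t .
\]
The feedback is still generated by the real receiver from $\mathbf r_k=\sg_k+\z_k$.

A \emph{window} $\I$ is a union of consecutive blocks, and $U_\I$ denotes its digits. Superscripts such as $j$, ${<}j$ and ${\ge}j$ select subsystems. Let $\mathcal S_\I$ be generated by $\mathcal S$ and by the digits and Brownian path before $\I$. Let $\mathcal O_\I$ be generated by $\mathcal S_\I$ and by $\mathbf Y$ and the feedback during $\I$. Define
\[
\Xi_j(\I)=\iota(U_\I^{\ge j}\mid\mathcal O_\I,U_\I^{<j}),\qquad\Xi_{J+1}(\I)=0 .
\]
Split $\I$ into equal windows $\I_1,\dots,\I_p$. By the chain rule, $\Xi_j(\I)=\sum_l\Xi_{j,l}$, where
\[
\Xi_{j,l}=\iota(U_{\I_l}^{\ge j}\mid\mathcal O_\I,U_\I^{<j},U_{\I_1},\dots,U_{\I_{l-1}}).
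\]
This conditioning determines the signal before $\I_l$, and hence also the Brownian path before $\I_l$. It therefore contains $\mathcal O_{\I_l}$, and \eqref{eq:iota} gives
\begin{equation}\label{eq:sub}
\E\big(\Xi_{j,l}-\Xi_j(\I_l)\big)^+\le1 .
\end{equation}

\emph{Step 2. Choice of a time scale.}
We use an energy-increment argument to find windows in which the observer's uncertainty is spread evenly. Pick one of the first $bp^b$ slots uniformly and independently. For $0\le q\le b$, let $\I^{(q)}$ be the window containing it in the regular partition into windows of $bp^q$ slots. Put
\[
Z_{j,q}=\min\{\Xi_j(\I^{(q)})/(bp^q),\,H\},\qquad\Psi_q=\sum_{j\le J}\E Z_{j,q}^2 .
\]
By \eqref{eq:iota}, the truncation at $H$ has mean effect at most $1/b$. Since $0\le\Psi_q\le JH^2$, some $q<b$ satisfies $\Psi_q-\Psi_{q+1}\le JH^2/b$. From now on, $\I=\I^{(q+1)}$ and $T=bp^{q+1}$. The position of $\I$ is included in $\mathcal S_\I$. Write $X\lesssim X'$ if $\E(X-X')^+=o(T)$, and $X\approx X'$ if $\E|X-X'|=o(T)$.

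Let $\bar Z_j$ be the average of the truncated values of $\I_1,\dots,\I_p$. Then
\[
\Psi_q-\Psi_{q+1}=\sum_j\Big(\E(Z_{j,q}-\bar Z_j)^2+\E\big[\bar Z_j^2-Z_{j,q+1}^2\big]\Big).
\]
By \eqref{eq:sub}, $\E(Z_{j,q+1}-\bar Z_j)^+\to0$. Moreover, $x^2-y^2\ge(x-y)^2-2H(y-x)^+$ on $[0,H]^2$. It follows that $Z_{j,q}-\bar Z_j$ and $\bar Z_j-Z_{j,q+1}$ tend to zero in mean square. As $p$ is fixed, $p\,\Xi_j(\I_l)\approx\Xi_j(\I)$ for every $l$. Together with $\Xi_j(\I)=\sum_l\Xi_{j,l}$ and \eqref{eq:sub}, this gives $p\,\Xi_{j,1}\approx\Xi_j(\I)$.

The chain rule and \eqref{eq:iota} also give
\[
\Xi_{j,1}\lesssim\iota(U^j_{\I_1}\mid\mathcal O_\I,U_\I^{<j})+\Xi_{j+1}(\I_1).
\]
Consequently,
\begin{equation}\label{eq:early}
\iota(U^j_\I\mid\mathcal O_\I,U_\I^{<j})=\Xi_j(\I)-\Xi_{j+1}(\I)\lesssim p\,\iota(U^j_{\I_1}\mid\mathcal O_\I,U_\I^{<j}).
\end{equation}

\emph{Step 3. Choice of a subsystem.}
Let $\sg,\z,\mathbf r$ be the concatenated signals, noises and outputs in $\I$. By \eqref{eq:energy}, $\frac12\E\|\sg\|^2\le(P+o(1))T$. Thus $\frac12\|\sg\|^2\le(P+\epsilon)T$ with probability at least $\epsilon/(P+\epsilon)-o(1)$.

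Classify each outcome by the least $j$ for which the left side of \eqref{eq:early} exceeds $\epsilon T$, with $j=J+1$ if there is none. Along a subsequence of $b$, we obtain a fixed $j$ and events $\mathcal A$, of probability bounded away from zero, on which
\begin{gather}
\tfrac12\|\sg\|^2\le(P+\epsilon)T,\qquad\iota(U_\I^{<j}\mid\mathcal O_\I)\le J\epsilon T,\label{eq:A1}\\
\iota(U^j_{\I_1}\mid\mathcal O_\I,U_\I^{<j})\ge\epsilon T/(2p)\quad\text{if }j\le J .\label{eq:A2}
\end{gather}
Terms with absolute mean $o(T)$ keep this property when conditioned on $\mathcal A$. Let $\mathcal G_0$ be generated by $\mathcal O_\I$ and $U_\I^{<j}$, and let $\mathcal G$ be generated by $\mathcal G_0$ and $\mathcal A$. Define
\begin{equation}\label{eq:var}
\mathcal V=\frac1{2T}\,\E\big[\|\sg-\E[\sg|\mathcal G]\|^2\ \big|\ \mathcal A\big]\le P+\epsilon .
\end{equation}

\emph{Step 4. Energy for the decoded subsystems.}
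We use Kailath's likelihood formula~\cite{kailath}. Suppose that a square-integrable vector $\mathbf a$ is independent of a Brownian motion $\mathbf B$ on $[0,1]$. Let $\mathbf Y_t=\beta t\mathbf a+\mathbf B_t$ and $\hat{\mathbf a}_t=\E[\mathbf a\mid\mathbf Y_{[0,t]}]$. Then $d\hat{\mathbf B}=d\mathbf Y-\beta\hat{\mathbf a}\,dt$ defines a Brownian motion, and the log-density of $\mathbf Y$ relative to Wiener measure is $\beta\int\hat{\mathbf a}^Td\hat{\mathbf B}+\frac{\beta^2}2\int\|\hat{\mathbf a}\|^2dt$.

Consider the increments of $\mathbf Y$ and the feedback in $\I$, with Wiener measure and independent uniform symbols as the reference law. Let $\ell$ be their log-density given $(\mathcal S_\I,U_\I^{<j})$, and $\ell_0$ their log-density given $\mathcal S_\I$. Bayes' rule and $\E e^{-\ell_0}\le1$ give
\begin{equation}\label{eq:bayes}
\iota(U_\I^{<j}\mid\mathcal S_\I)-\iota(U_\I^{<j}\mid\mathcal O_\I)=\ell-\ell_0\lesssim\ell .
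\end{equation}
The mean of the first term is within $T/b$ of the logarithm of the alphabet size, because $\mathbb I(U_i;\tilde{\mathbf w}_{ib})\le1$. By \eqref{eq:iota},
\begin{equation}\label{eq:prior}
(H_{j-1}-n\epsilon)T\lesssim\iota(U_\I^{<j}\mid\mathcal S_\I).
\end{equation}

Let $\hat\sg_t$ be the conditional mean of $\sg_t$ given $\mathcal S_\I$, $U_\I^{<j}$, and $\mathbf Y$ and the feedback up to time $t$. Given this information at the start of a slot, the signal of that slot is independent of its noise. Kailath's formula therefore applies slot by slot. Each feedback symbol adds at most $\ln M$ to $\ell$. Hence, with $d\hat{\mathbf B}=d\mathbf Y-\beta\hat\sg\,dt$,
\[
\ell\le FT+\beta\int_\I\hat\sg_t^Td\hat{\mathbf B}_t+\frac{\beta^2}2\int_\I\|\hat\sg_t\|^2dt .
\]
The integrals $\int_\I\hat\sg_t^Td\hat{\mathbf B}_t$ and $\int_\I\hat\sg_t^Td\mathbf B_t$ have second moments $O(T)$, so both are $\approx0$. Their difference is $\beta\int_\I\hat\sg_t^T(\sg_t-\hat\sg_t)\,dt$. Therefore
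\[
\ell\lesssim FT+\frac{\beta^2}2\Big(\|\sg\|^2-\int_\I\|\sg_t-\hat\sg_t\|^2dt\Big).
\]
Since $\hat\sg_t$ and $\mathcal A$ are $\mathcal G$-measurable, the last integral has mean at least $2T\mathcal V$ given $\mathcal A$. Combining this with \eqref{eq:A1}, \eqref{eq:bayes} and \eqref{eq:prior} yields
\begin{equation}\label{eq:info}
H_{j-1}-F-(n+J)\epsilon\le\beta^2(P+\epsilon-\mathcal V)+o(1).
\end{equation}

\emph{Step 5. Energy for the first undecoded subsystem.}
Let $j\le J$ and write $U=U_\I$. Draw $U'$ as a conditionally independent copy of $U$ given $\mathcal G$. For a digit array $u$, let $\sg(u)$ be the signal computed from $u$, $\mathcal S_\I$ and the \emph{actual} feedback. Put
\[
\sg'=\sg(U'),\qquad\z'=\z+\beta(\sg-\sg').
\]
The vector $\beta\sg+\z$ is $\mathcal G$-measurable. Thus $(U,\sg,\z)$ and $(U',\sg',\z')$ are independent and identically distributed given $\mathcal G$.

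Let $\mathcal R$ be generated by $\mathcal S_\I$ and $\mathbf r$. It determines the feedback in $\I$ and the receiver's estimates up to the end of $\I$. The posterior law of $U$ is therefore
\[
Q(u)\triangleq\Prob[u\mid\mathcal R]\ \propto\ \Prob[u\mid\mathcal S_\I]\,e^{-\|\mathbf r-\sg(u)\|^2/2}.
\]
Expanding the squares gives
\[
\ln\frac{Q(U)}{Q(U')}=\ln\frac{\Prob[U\mid\mathcal S_\I]}{\Prob[U'\mid\mathcal S_\I]}+\frac{\|\z'\|^2-\|\z\|^2}{2\beta}+\frac{1-\beta}2\|\sg-\sg'\|^2 .
\]
The first two terms are integrable and change sign when the copies are exchanged. Since $\mathcal A\in\mathcal G$,
\begin{equation}\label{eq:llr}
\E\Big[\ln\frac{Q(U)}{Q(U')}\ \Big|\ \mathcal A\Big]=2(1-\beta)T\mathcal V .
\end{equation}

We next show that $-\ln Q(U)\approx0$. Given $\mathcal R$ and the earlier digits, \eqref{eq:digit} gives an estimate of $U_i$ with MSE at most $D_i=\E\|\x_{(i+1)b}-\hat{\x}_{(i+1)b}\|^2$. Rounding it leaves an integer error vector with second moment at most $4D_i$, and hence with entropy $O(\ln(2+D_i))$. The average of $D_i$ over the blocks is at most $b\bar D$. The chain rule and Jensen's inequality give $\mathbb H(U\mid\mathcal R)=O(T(\ln b)/b)=o(T)$, as claimed.

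Let $\x(u)$ be the state at the end of $\I$ computed from $u$ and $\mathcal S_\I$. Let $\hat{\x}$ be the receiver's estimate of that state, and put
\[
\Gamma=\sum_uQ(u)\big(1+\|\x(u)-\hat{\x}\|^2\big).
\]
Then $\Gamma\ge1$ and $\E\Gamma\le1+T\bar D$, so $\ln\Gamma\approx0$. Each term of the sum is at most $\Gamma$. Using the terms $u=U$ and $u=U'$, we obtain
\[
1+\|\x(U)-\x(U')\|^2\le\frac{2\Gamma^2}{Q(U)Q(U')}.
\]
With \eqref{eq:llr}, this gives
\begin{equation}\label{eq:upper}
\E\big[\ln(1+\|\x(U)-\x(U')\|^2)\mid\mathcal A\big]\le2(1-\beta)T\mathcal V+o(T).
\end{equation}

It remains to show that the two states are far apart. On $\mathcal A$, conditioning on $\mathcal G$ instead of $\mathcal G_0$ multiplies a probability by at most $1/\Prob[\mathcal A|\mathcal G_0]$. By \eqref{eq:A2},
\[
\Prob\big[\mathcal A,\ (U')^j_{\I_1}=U^j_{\I_1}\big]\le\E\Big[\frac{e^{-\epsilon T/(2p)}}{\Prob[\mathcal A|\mathcal G_0]};\mathcal A\Big]\le e^{-\epsilon T/(2p)} .
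\]
Thus, with conditional probability tending to one, the digits of subsystem $j$ first differ in a block $i$ inside $\I_1$. This block is followed by $k\ge(1-\epsilon)T$ slots of $\I$. By \eqref{eq:digit},
\[
\A_j^{-k}\big(\x^j(U)-\x^j(U')\big)=\sum_{l=0}^{k/b}\A_j^{-lb}\big(U^j_{i+l}-(U')^j_{i+l}\big).
\]
The first term has norm at least $1$. By \eqref{eq:small}, the others have total norm at most $1/2$ for large $b$. Hence
\[
\ln\|\x(U)-\x(U')\|\ge-\ln(2\|\A_j^{-k}\|)\ge(1-\epsilon)a_jT-o(T).
\]
Comparison with \eqref{eq:upper} gives
\begin{equation}\label{eq:rel}
(1-\beta)\mathcal V\ge(1-\epsilon)a_j-o(1).
\end{equation}
This also holds for $j=J+1$, since $a_{J+1}=0$.

Finally, \eqref{eq:var}, \eqref{eq:info} and \eqref{eq:rel} show that, for some $j$,
\[
P+\epsilon\ge\frac{(H_{j-1}-F-(n+J)\epsilon)^+}{\beta^2}+\frac{(1-\epsilon)a_j}{1-\beta}.
\]
Letting $\epsilon\to0$ proves \eqref{eq:nec}. \hfill$\square$

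\section*{Appendix D: Proof of Theorem~\ref{thm:wide}}
For each edge, put $\phi_g=\phi(r_g,\delta_g)$ and $\beta_g=\sqrt{r_g/\phi_g}<1$. Then
\begin{equation}\label{eq:param}
r_g=\beta_g^2\phi_g,\qquad\delta_g=(1-\beta_g)\phi_g .
\end{equation}
The ratios $\delta_g/r_g$ decrease along the polygon, so the $\beta_g$ increase.

\emph{Upper bound.}
Let $P>\overline P$, and write $P=\sum_gP_g$ with $P_g>\phi_g$. If an edge joins the points $j$ and $j'$ of \eqref{eq:points}, its layer consists of the subsystems $j,\dots,j'-1$. Then $\alpha_g=\sum_{l\ge g}\delta_l$, and $R_g=r_g$ for $g\ge2$. Give these layers equal time shares. Let layer $g$ spend average energy $P_g/\max_iu_i$, all of it in the best channel state. As $L\to\infty$,
\[
I_g(\beta)\to\beta(2-\beta)P_g .
\]
Put $F_1=F-H_{\nu-1}-\epsilon$ and $F_g=0$ for $g\ge2$, so that $R_1-F_1=r_1+\epsilon$. By \eqref{eq:param},
\[
(2-\beta_g)P_g-r_g/\beta_g>2\delta_g .
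\]
If $r_1=0$, this inequality holds after replacing $\beta_1$ by a small positive number. The second condition in \eqref{eq:prop} follows for small $\epsilon$ and large $L$. The first follows from $P_g>r_g$ and $P>H$.

If $\nu>1$, add a layer in front for the subsystems $j<\nu$. Give it no slots, feedback rate $H_{\nu-1}+\epsilon$ and a sufficiently small $\beta$. It also satisfies \eqref{eq:prop}. Proposition~\ref{prop} now gives $P^\star\le\overline P$.

\emph{Part (ii).}
Theorem~\ref{thm:suff} gives $P^\star\ge H$, which settles the case $F=H$. Otherwise, apply Theorem~\ref{thm:nec} with $\beta=\beta_1$, where $r_1=H-F$ and $\delta_1=a_\nu$. For $j\le\nu$, the term in \eqref{eq:nec} is at least $a_\nu/(1-\beta_1)=\phi_1$. For $j>\nu$, it equals
\[
\phi_1\Big(\frac{H_{j-1}-F}{H-F}+\frac{a_j}{a_\nu}\Big).
\]
This is at least $\phi_1$ by \eqref{eq:edge}, with equality for $j=J+1$. Hence $P^\star=\overline P$.

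\emph{Lower bound in (i).}
By \eqref{eq:param}, $r_g+\delta_g\ge\frac34\phi_g$, so $\sum_g\phi_g\le\frac43(H-F+a_\nu)$. It suffices to prove that $H-F+a_\nu\le\frac32P^\star$. If $a_\nu-F\le H/2$, this follows from $P^\star\ge H$. Otherwise $H<2a_\nu$ and $a_\nu-F>a_\nu/2$. Theorem~\ref{thm:nec} with $\beta=1/2$ then gives
\[
P^\star\ge\min\{2a_\nu,\,4(a_\nu-F)\}=2a_\nu ,
\]
while $H-F+a_\nu<3a_\nu$. \hfill$\square$

\end{document}
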